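# Temporal-Difference Errors Suffice for Instance-Optimal Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to identify a best policy when the optimal $Q$-function is known to lie in a given class. The state space is arbitrary, and we assume neither Bellman completeness, nor low rank, nor smooth dynamics. The instance-specific lower bound is usually written as an optimization over models. We show that it is exactly the inverse of the best growth rate obtainable by betting on the temporal-difference errors of the candidate $Q$-functions. We give an ensemble-based model-free algorithm that attains this bound, constant included, as the error probability vanishes. It reduces optimal exploration to ordinary reinforcement learning with an intrinsic reward. We also study learners that see states only through features. We show that every correct deterministic learner of this kind is dominated by a betting strategy, and we find the exact price of the restriction.

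## 1 Introduction

In best policy identification (BPI), an agent explores an unknown Markov decision process (MDP) until it can name a good policy with confidence $1-\delta$. In a finite MDP this takes asymptotically at least $T^\star\log(1/\delta)$ samples, where the characteristic time $T^\star$ depends on the instance [1, 2]. The optimization problem defining $T^\star$ also tells the agent where to explore. It ranges over alternative transition kernels, so the algorithms built on it estimate or sample a model.

Russo and Proutiere [21] asked whether this approach can be made model-free, so that it extends to large problems in which only value functions are learned. They replaced the lower bound problem by a surrogate built from gaps and moments of the next-state value, and combined it with an ensemble of $Q$-networks. Their method explores well in experiments. However, the surrogate is an approximation derived for finite MDPs, and the algorithm has no sample complexity guarantee. To our knowledge, two questions have remained open. What is the optimal instance-specific sample complexity under value function approximation? Can a model-free method reach it?

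We answer both. The starting point is that "$Q$ is the optimal $Q$-function" says exactly that the temporal-difference (TD) error $e_Q$ has mean zero at every state-action pair. The MDPs with a given optimal $Q$-function therefore form a convex set, and the minimization over them can be done pair by pair. What remains is a bet on $e_Q$. The optimal sample complexity is $(1+o(1))\,T^\star\log(1/\delta)$, with
$$
\frac1{T^\star}=\max_{\pi}\ \sup_{\omega}\ \inf_{Q\text{ that rejects }\pi}\ \mathbb E_{(s,a)\sim\omega}\Big[\max_\lambda\ \mathbb E\big[\log(1+\lambda e_Q)\mid s,a\big]\Big],
$$
where $\omega$ ranges over stationary state-action distributions.

Our contributions are: (1) this formula, and the lower bound it gives for all learners (Theorems 4.1 and 4.2); (2) an ensemble algorithm, TD-BPI, with a finite-time guarantee given any RL solver (Theorem 5.1); (3) a version of it that attains $T^\star$ on arbitrary state spaces, with no auxiliary function class assumed (Theorem 5.2); (4) for learners that see only features, a proof that betting on TD errors loses nothing at any confidence level (Theorem 4.4), and their exact optimal sample complexity (Corollary 5.3).

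## 2 Related Work

**Instance-specific exploration.** Characteristic times go back to Chernoff [6]. They were developed for bandits in [14], extended to multiple correct answers in [9], and treated as games in [10]. For finite MDPs, [1, 2, 21] follow relaxations of the lower bound. Kone and Jamieson [19] obtain asymptotic optimality in finite episodic MDPs with Gaussian rewards, by sampling models. Instance-dependent bounds for linear MDPs appear in [24, 27]. The general instance-optimal algorithms of [11, 26] concern regret and take a class of models as input.

**Value function approximation.** Realizability alone does not give polynomial worst-case bounds [20]. Such bounds are known under low Bellman rank [17], or Bellman completeness and bounded eluder dimension [18], but they do not give the optimal constant of an instance. Sun et al. [23] define model-free learners as those that see states only through function values, and separate them from model-based learners in the worst case. Weighted Bellman residuals are a standard tool in offline RL [8, 25, 29].

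**Testing by betting.** The duality between a bet on a bounded mean and a KL projection is due to Honda and Takemura [16]. Such projections appear in finite MDPs in [3]. Betting tests are developed in [28], and are applied to a quantile Bellman equation in [5]. Our Theorem 4.4 uses the argument behind the optional decomposition theorem [12]; see [7] for the case of mean estimation. Our algorithm uses exponential weights [13] around an RL solver, in the spirit of [10, 15]. Its use of disagreeing pairs recalls query by committee [22].

## 3 Preliminaries

**Markov decision process.** The state space $S$ is a standard Borel space with a start state $s_0$. The action set $A$ is finite, $\gamma\in[0,1)$, and $R=1/(1-\gamma)$. An MDP $\phi$ is a measurable kernel $P(\cdot\mid s,a)$ giving the joint law of the outcome $y=(r,s')\in[0,1]\times S$. The learner follows a single trajectory from $s_0$. For bounded measurable $Q$, let $V_Q(s)=\max_aQ(s,a)$ and
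$$e_Q(s,a,y)=r+\gamma V_Q(s')-Q(s,a).$$
By Bellman's equation, the optimal $Q$-function $Q^\star_\phi$ equals $Q$ if and only if $\mathbb E[e_Q\mid s,a]=0$ for all $(s,a)$.

**Assumption 3.1.** There is $D<\infty$ such that a known stationary policy $\pi_0$ reaches $s_0$ from every state in expected time at most $D$. In addition, either every policy does so (we call $\phi$ *terminating*), or every state can be reached from $s_0$ in expected time at most $D$.

This covers finite communicating MDPs, with $\pi_0$ uniform, and episodic tasks that restart at $s_0$. Let $\Omega(\phi)$ be the set of stationary distributions, that is, the probability measures $\omega$ on $S\times A$ with $\omega(E\times A)=\int P(s'\in E\mid s,a)\,d\omega$ for all measurable $E$. Let
$$g(f)=\sup_{\omega\in\Omega(\phi)}\int f\,d\omega$$
be the optimal average reward for the reward function $f$. It is enough that Assumption 3.1 holds on an absorbing set containing $s_0$, to which $\Omega(\phi)$ is then restricted.

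**Value function class.** The learner knows a class $\mathcal Q$ of measurable functions $S\times A\to[0,R]$ that contains $Q^\star_\phi$. At $(s,a)$, the TD error lies in $[-m_Q^-,m_Q^+]$, where
$$m_Q^-=Q(s,a)-\gamma\inf V_Q,\qquad m_Q^+=1+\gamma\sup V_Q-Q(s,a).$$
Note that $m_Q^-+m_Q^+\le R$.

**Assumption 3.2.** $\mathcal Q$ is totally bounded in the sup norm, and there is $\kappa>0$ with $m_Q^\pm\ge\kappa$ for all $Q\in\mathcal Q$ and all $(s,a)$.

The first condition holds for finite classes, and for linear functions or neural networks with bounded weights and inputs. The second holds whenever each $Q$ is the optimal $Q$-function of some MDP with mean rewards in $[\kappa,1-\kappa]$. We write $B=\log(1+R/\kappa)$. Both assumptions are in force throughout.

**Best policy identification.** Fix $\varepsilon\ge0$ and a finite set $\Pi$ of deterministic policies. A policy $\pi$ is *correct* for $Q$ if $Q(s,\pi(s))\ge V_Q(s)-\varepsilon$ for all $s$. For $\varepsilon=0$ this is exact optimality. In general, a policy that is correct for $Q^\star_\phi$ is $R\varepsilon$-optimal in every state, and every $\varepsilon$-optimal policy is correct. We assume each $Q\in\mathcal Q$ has a correct policy in $\Pi$. For $\varepsilon>0$, the greedy policies of an $\varepsilon/2$-net of $\mathcal Q$ suffice.

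The *rivals* of $\pi$ are the set $\mathcal Q_\pi$ of those $Q\in\mathcal Q$ for which $\pi$ is not correct. To exclude a trivial case, each $\mathcal Q_\pi$ is nonempty. A learner chooses actions, stops at a time $\tau$, and outputs $\hat\pi\in\Pi$. It is *$\delta$-correct* if
$$\mathbb P_\psi\big(\tau<\infty,\ Q^\star_\psi\in\mathcal Q_{\hat\pi}\big)\le\delta\quad\text{for every MDP }\psi\text{ with }Q^\star_\psi\in\mathcal Q.$$
Let $\mathrm{KL}_{\phi|\psi}(s,a)$ be the divergence between the outcome laws of $\phi$ and $\psi$ at $(s,a)$. As in [2, 9], define
$$
T_\pi(\omega)^{-1}=\inf_{\psi:\,Q^\star_\psi\in\mathcal Q_\pi}\int \mathrm{KL}_{\phi|\psi}\,d\omega,\qquad T^\star=T^\star(\phi)=\min_{\pi\in\Pi}\ \inf_{\omega\in\Omega(\phi)}T_\pi(\omega). \tag{1}
$$
We write $\pi^\star$ for a minimizing policy and $L=\log(1/\delta)$. Take $S$ finite, $\varepsilon=0$, and $\mathcal Q$ as large as Assumption 3.2 allows. Then (1) is the lower bound problem of [2, 21], apart from the margin $\kappa$ and the fact that $r$ and $s'$ may be dependent.

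## 4 An Exact Model-Free Form of the Lower Bound

### 4.1 The characteristic time as a betting rate

A *stake* is a number $b\in[-1,1]$, the signed fraction of wealth put at risk. Set $\lambda_Q(b)=b/m_Q^-$ if $b\ge0$, and $\lambda_Q(b)=b/m_Q^+$ otherwise. The bet multiplies wealth by $1+\lambda_Q(b)e_Q\ge 1-|b|$, and it is fair if $Q$ is the true optimal $Q$-function. Define
$$
\ell_Q(b)=\log\big(1+\lambda_Q(b)\,e_Q\big),\qquad K_Q(s,a)=\max_{|b|\le1}\mathbb E[\ell_Q(b)\mid s,a]\in[0,B].
$$
For finitely supported weights $\mu$ on $\mathcal Q$, let $K_\mu=\sum_Q\mu(Q)K_Q$.

**Theorem 4.1.** *For all $\pi$ and $\omega$,*
$$T_\pi(\omega)^{-1}=\inf_{Q\in\mathcal Q_\pi}\int K_Q\,d\omega.$$
*Moreover, with $\mu$ ranging over finitely supported distributions on $\mathcal Q_\pi$,*
$$\sup_{\omega\in\Omega(\phi)}T_\pi(\omega)^{-1}=\inf_\mu g(K_\mu). \tag{2}$$

No alternative model appears on the right-hand sides. Equation (2) says that the best information rate is the optimal average of the intrinsic reward $K_\mu$, for the least favourable weighting $\mu$ of the rivals.

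**Theorem 4.2.** *For every family of $\delta$-correct learners and every $t<T^\star$, we have $\mathbb P_\phi(\tau\le tL)\to0$ as $\delta\to0$. In particular, $\liminf_{\delta\to0}\mathbb E_\phi[\tau]/L\ge T^\star$.*

The learners here may be model-based, randomized, or designed for $\phi$. The next result relates $K_Q$ to statistics of the kind used in [21].

**Proposition 4.3.** *Let $\mathcal E\ne0$ and $\sigma^2$ be the mean and variance of $e_Q$ at $(s,a)$. Then*
$$\frac{\mathcal E^2}{2(\sigma^2+2R|\mathcal E|)}\le K_Q(s,a)\le\frac{\mathcal E^2}{2(\sigma^2-R|\mathcal E|)_+}.$$

A variance is therefore the right normalization when errors are small. The numerator, however, is the Bellman error of a rival, which need not be related to any gap. Two candidates may disagree on the best action only where the gap is tiny, while the wrong one has a large Bellman error elsewhere. In that case $T^\star$ stays bounded as the gap vanishes.

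### 4.2 Learners that see only features

Theorem 4.2 is asymptotic. With rich observations, betting on TD errors is also lossless at every $\delta$.

Let $S=\mathcal X\times\mathbb N$ with $\mathcal X$ finite. Suppose the members of $\mathcal Q$ and $\Pi$ depend only on the *feature* $x\in\mathcal X$, and rewards lie in a finite set containing $0$ and $1$. A learner is *feature-based* if it observes only features and rewards. When $x$ is the vector of candidate values, this is the notion of model-free learning in [23].

**Theorem 4.4.** *A deterministic feature-based learner is $\delta$-correct if and only if the following holds for every $Q\in\mathcal Q$. There are stakes $b_t$, each a function of the history observed before the $t$-th outcome, such that*
$$\sum_{t<\tau}\ell_Q(b_t)\ge\log(1/\delta)$$
*on every history at which the learner stops with an answer that is not correct for $Q$.*

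So any such learner can be replaced by one that takes the same actions, stops by betting on TD errors, and never stops later. A learned model or return distribution can help to choose actions and stakes, but it cannot supply other evidence.

## 5 Instance-Optimal Model-Free Algorithms

### 5.1 An ensemble algorithm

TD-BPI has two parameters, a block length $H\ge2$ and an accuracy $\alpha\in(0,1]$.

**Ensemble.** Partition $\mathcal Q$ into finitely many cells of diameter at most $\kappa/(2H)$, so that the set of correct policies is constant on each cell. The ensemble $\mathcal N$ contains one member of each cell. Let $\mathcal N_\pi=\mathcal N\cap\mathcal Q_\pi$.

**Blocks and plans.** A *block* follows $\pi_0$ until the state is $s_0$, and then executes a plan for $H$ steps. At each step a *plan* $u$ chooses an action and one stake $b^Q$ per member, with $|b^Q|\le1-1/H$. The payoff of member $Q$ in the block is
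$$X(Q)=\sum_{h<H}\ell_Q(b_h^Q)-1,\qquad |X(Q)|\le G:=H(B+\log H)+1.$$
For weights $\mu$ on $\mathcal N$, let $X(\mu)=\sum_Q\mu(Q)X(Q)$. Maximizing $\mathbb E_uX(\mu)$ is an ordinary episodic RL problem. Its action includes the stakes, and its reward is computed from TD errors. We call a routine SOLVE$(\mu)$ for this problem, which uses at most $N$ blocks and returns a plan.

**Families.** The algorithm weights tuples $C$ of members, with payoff $X(C)=\sum_{Q\in C}X(Q)$. There are two versions.

- The *general version* uses $F=|\Pi|$ families. The family of $\pi$ consists of the single members of $\mathcal N_\pi$.
- The *pair version* uses $F=1$ family. It consists of all pairs of members with no common correct policy.

The pair version needs no guess of the best policy, since at least one member of every such pair is a rival of $\pi^\star$. Set
$$\beta=\frac{\alpha^2}{B^2},\qquad \Lambda=\log\frac{4|\Pi||\mathcal N|^2}{\beta},\qquad J=\Big\lceil\frac{72G^2\Lambda}{H^2\alpha^2}\Big\rceil,\qquad \eta=\frac1G\sqrt{\frac{\Lambda}{2J}}.$$

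> **Algorithm 1: TD-BPI.** For attempts $k=1,2,\dots$, with $L_k=\log(2^k/\delta)$:
>
> 1. **Design.** For each family $\mathcal C$, and for $j=1,\dots,J$:
>    - Set $w_j(C)\propto\exp\big(-\eta\sum_{i<j}X_i(C)\big)$ on $\mathcal C$, and $\mu_j(Q)=\sum_{C\ni Q}w_j(C)$.
>    - Let $u_j=$ SOLVE$(\mu_j)$. Run one block with $u_j$ and record its payoffs $X_j$.
>
>    Keep the plans of the family with the largest score $\min_{C\in\mathcal C}\frac1J\sum_jX_j(C)$.
> 2. **Certify.** Set $Z(Q)=0$ for all $Q\in\mathcal N$. Repeat at most $J+\lceil L_k/(H\alpha)\rceil$ times:
>    - Run one block with a uniformly chosen kept plan, and add $X(Q)$ to each $Z(Q)$.
>    - If some $\pi$ has $Z(Q)\ge L_k$ for all $Q\in\mathcal N_\pi$, stop and output $\pi$.

Call weights $\mu$ *relevant* if they have total mass at most $2$ and $\mu(\mathcal Q_{\pi^\star})\ge1$. Say that SOLVE *achieves* $T\ge T^\star$ if, for every relevant $\mu$, with probability at least $1-\beta/J$ it returns a plan with
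$$\mathbb E_uX(\mu)\ge H(1/T-\alpha).$$

**Theorem 5.1.** *TD-BPI is $\delta$-correct, whatever SOLVE does. Suppose SOLVE achieves $T$ and $\alpha T\le1/6$. For the pair version, suppose also that only one policy in $\Pi$ is correct for $Q^\star_\phi$. Then, for every $\delta$,*
$$
\mathbb E_\phi[\tau]\le\Big(1+\frac DH\Big)(1+12\alpha T)\,T\,(L+1)+2(H+D)FJ(N+3).
$$
*If $H\alpha\ge2(D+1)B+4$, then any solver that is $H\alpha/2$-optimal with probability at least $1-\beta/J$ achieves $T=T^\star$.*

With a unique correct policy, optimal exploration thus costs $\tilde O\big(\alpha^{-2}\log(|\Pi||\mathcal N|)\big)$ calls to an RL solver. The number of states does not appear in the bound except through the solver and the ensemble. A heuristic solver can slow the algorithm down, but cannot make it incorrect.

### 5.2 Attaining the lower bound on arbitrary state spaces

For asymptotic optimality, a solver can be built with no further assumption. Fix refining finite partitions $\mathcal P_1,\mathcal P_2,\dots$ that generate the Borel sets of $S$ and have $\{s_0\}$ as a cell. Let $\mathcal U_H$ be the finite set of plans with the following properties:

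- choices depend only on the sequence of cells of $\mathcal P_H$ visited in the $H$ steps so far;
- each step plays a specified action or follows $\pi_0$;
- stakes are multiples of $1/H$.

Take $\alpha=1/H$. Let SOLVE run every plan in $\mathcal U_H$ often enough that, by Hoeffding's inequality, all empirical means of $X(\mu)$ are $H\alpha/2$-accurate with probability at least $1-\beta/J$. It returns the empirically best plan.

Use the general version, and let $c_H=FJ(N+3)$, a known number. In attempt $k$, use the largest $H\ge2$ with $Hc_H\le k\sqrt L$, or $H=2$ if there is none.

**Theorem 5.2.** *This learner is $\delta$-correct. For every $\phi$ that satisfies Assumption 3.1 and has $Q^\star_\phi\in\mathcal Q$,*
$$\lim_{\delta\to0}\frac{\mathbb E_\phi[\tau]}{\log(1/\delta)}=T^\star(\phi).$$

The learner needs no knowledge of $D$, of the gaps, or of the form of the optimal stakes. The dynamics need only be measurable.

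### 5.3 The price of seeing only features

Return to the setting of Section 4.2. Let $\phi$ be terminating, and suppose it visits no state other than $s_0$ with the feature of $s_0$. Let $\bar\phi$ be the MDP whose state is the observed history since the last visit to $s_0$. Its outcome law is the conditional law under $\phi$ given that history and the action.

**Corollary 5.3.** *Every family of $\delta$-correct feature-based learners satisfies $\liminf_{\delta\to0}\mathbb E_\phi[\tau]/L\ge T^\star(\bar\phi)$. A single such family attains $T^\star(\bar\phi)$ for all these $\phi$.*

The ratio $T^\star(\bar\phi)/T^\star(\phi)$ can be exponential. Consider a corridor of length $n$ in which the hidden coordinate shows a fresh random bit, and the agent returns to $s_0$ unless its action matches the bit. Take $\varepsilon=0$ and two candidates with the same constant $V_Q$, which differ only at the end of the corridor and prefer different actions there. The rival's $K_Q$ vanishes everywhere else. Hence $T^\star(\phi)=\Theta(n)$, whereas $T^\star(\bar\phi)=\Theta(2^n)$.

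## 6 Conclusions

The instance-specific lower bound for BPI has an exact expression in terms of TD errors. Under realizability, this expression gives the optimal sample complexity on arbitrary state spaces, and an ensemble method attains it. The exploration signal it prescribes is the log-return of bets against ensemble members that have not yet been refuted.

## Appendix

### Limitations

- **Rates.** Theorem 5.2 gives no rate of convergence. The solver cost $N$ cannot be polynomial in general, given the exponential lower bounds under realizability [20].
- **Computation.** The ensemble is a net of $\mathcal Q$. We make no claim of computational efficiency and report no experiments.
- **Scope.** For $\varepsilon>0$, the constant is exact for the gap criterion of Section 3 and answers in $\Pi$. We do not treat optimality from the start state only, or the case $\kappa=0$.

### A Proofs

#### A.1 Preliminaries

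Let $b_Q^\star(s,a)$ be the maximizing stake in the definition of $K_Q$. By strict concavity in $\lambda$, it is unique unless $e_Q=0$ almost surely, in which case we take $0$. It is measurable, being the limit of maximizers over finer and finer grids. Write $\ell_Q^\star=\ell_Q(b_Q^\star)$.

Concavity and $\ell_Q(0)=0$ give, for $\rho\in(0,1)$,
$$\mathbb E\big[\ell_Q\big((1-\rho)b_Q^\star\big)\mid s,a\big]\ge(1-\rho)K_Q(s,a). \tag{3}$$

The functions $e_Q$ and $m_Q^\pm$ are $2$-Lipschitz in $Q$, with $|e_Q|\le R$ and $m^\pm_Q\ge\kappa$. So for $|b|\le1-\rho$, the payoff $\ell_Q(b)$ lies in $[\log\rho,B]$ and is Lipschitz in $(Q,b)$, uniformly in $(s,a,y)$. Together with (3), this shows that $Q\mapsto K_Q$ is uniformly continuous in the sup norm.

We use three lemmas, proved in Section A.7.

**Lemma A.1.** *For every $Q\in\mathcal Q$ we have $\mathbb E[e^{-\ell_Q^\star}\mid s,a]\le1$. For every $\theta\in(0,1)$ there is an MDP $\psi$ with $Q^\star_\psi=Q$ whose kernel satisfies*
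$$P_\psi(dy\mid s,a)\ge(1-\theta)\,e^{-\ell^\star_Q}\,P(dy\mid s,a)\quad\text{for all }(s,a).$$

**Lemma A.2.** *For measurable $f:S\times A\to[0,B]$, let $W_n(f,s)$ be the largest expected sum of $f$ over $n$ steps from $s$. Then*
$$W_n(f,s_0)\ge ng(f)-DB\qquad\text{and}\qquad W_n(f,s)\le ng(f)+2DB.$$

**Lemma A.3.** *For $h\ge2$ and a finitely supported distribution $\nu$ on $\mathcal Q_{\pi^\star}$, there is a deterministic Markov $h$-step plan from $s_0$, with stakes $|b|\le1-1/h$, such that*
$$\mathbb E\sum_{t<h}\sum_Q\nu(Q)\,\ell_Q(b_t^Q)\ge h/T^\star-(D+1)B.$$

#### A.2 Proofs of Theorem 4.1 and Proposition 4.3

Let $P'$ be an outcome law at $(s,a)$ with $\mathbb E_{P'}e_Q=0$. The Donsker–Varadhan inequality gives, for every stake,
$$\mathbb E_P\,\ell_Q(b)\le \mathrm{KL}(P,P')+\log\mathbb E_{P'}[1+\lambda_Q(b)e_Q]=\mathrm{KL}(P,P'). \tag{4}$$
Hence $\mathrm{KL}_{\phi|\psi}\ge K_Q$ everywhere whenever $Q^\star_\psi=Q$. Conversely, the MDP of Lemma A.1 has $\mathrm{KL}_{\phi|\psi}\le K_Q-\log(1-\theta)$ everywhere. Integrating and letting $\theta\to0$ proves the first identity.

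In (2), the inequality $\le$ is immediate. For the other, fix $\rho>0$. Choose a finite $\mathcal N'\subset\mathcal Q_\pi$ such that every $K_Q$ with $Q\in\mathcal Q_\pi$ is uniformly within $\rho$ of some $K_{Q'}$ with $Q'\in\mathcal N'$. The vectors $(\int K_Q\,d\omega)_{Q\in\mathcal N'}$, for $\omega\in\Omega(\phi)$, form a bounded convex set. The minimax theorem gives
$$\min_{\mu\in\Delta(\mathcal N')}g(K_\mu)=\sup_\omega\min_{Q\in\mathcal N'}\int K_Q\,d\omega\le\sup_\omega T_\pi(\omega)^{-1}+\rho. \qquad\square$$

For Proposition 4.3 we use the inequality $\log(1+x)\ge x-x^2/(2(1-\theta))$, valid for $x\ge-\theta$ and $\theta\in[0,1)$.

For the lower bound, let $v=\sigma^2+\mathcal E^2$ and $\lambda=\mathcal E/(v+R|\mathcal E|)$. This corresponds to a stake, because $|\lambda|<1/R$. Taking $\theta=R|\lambda|$ yields $K_Q\ge\mathcal E^2/(2(v+R|\mathcal E|))$. It remains to note that $\mathcal E^2\le R|\mathcal E|$.

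For the upper bound, suppose $\theta=R|\mathcal E|/\sigma^2<1$. Let $x=-\mathcal E(e_Q-\mathcal E)/\sigma^2$, so that $|x|\le\theta$ and $\mathbb Ex=0$. The law $P'=(1+x)P$ has $\mathbb E_{P'}e_Q=0$. By (4),
$$K_Q\le-\mathbb E\log(1+x)\le\frac{\mathcal E^2}{2\sigma^2(1-\theta)}.\qquad\square$$

#### A.3 Proof of Theorem 4.2

The change of measure follows [9]. Let $n=\lfloor tL\rfloor$, and extend the trajectory after $\tau$ with a fixed action. Fix $\pi\in\Pi$ and let $E=\{\tau\le n,\ \hat\pi=\pi\}$. Since $\Pi$ is finite, it suffices to prove $\mathbb P_\phi(E)\to0$.

By (2) and $t<T^\star$, there are a finitely supported distribution $\mu$ on $\mathcal Q_\pi$ and $\rho>0$ such that
$$t\,(g(K_\mu)+3\rho)<1-\rho.$$
For $Q$ in the support of $\mu$, let $Y(Q)$ be the sum of $\ell_Q^\star$ over the first $n$ steps. Take $\psi$ from Lemma A.1 with $1-\theta=e^{-\rho}$. Correctness under $\psi$ gives
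$$\delta\ge\mathbb P_\psi(E)\ge\mathbb E_\phi\big[\mathbf 1_E\,e^{-Y(Q)-n\rho}\big].$$
Therefore $\mathbb P_\phi\big(E,\ Y(Q)+n\rho\le(1-\rho)L\big)\le\delta^\rho$. Outside these finitely many events, $E$ implies
$$\sum_Q\mu(Q)Y(Q)>n\,(g(K_\mu)+2\rho). \tag{5}$$

We show that (5) has vanishing probability. We have $\ell_Q^\star\le B$, and $x^2\le e^{-x}$ for $x\le0$. So Lemma A.1 gives $\mathbb E[(\ell_Q^\star)^2\mid s,a]\le B^2+1$. The left side of (5) thus differs from $\sum_{i<n}K_\mu(s_i,a_i)$ by a martingale of variance at most $n(B^2+1)$. By Chebyshev's inequality, the difference is at most $n\rho$ with probability tending to one.

Next, cut time into segments of a fixed length $m\ge4DB/\rho$. By Lemma A.2, the sum of $K_\mu$ over a segment has conditional mean at most $m(g(K_\mu)+\rho/2)$, and it lies in $[0,mB]$. By Azuma's inequality, $\sum_{i<n}K_\mu(s_i,a_i)\le n(g(K_\mu)+\rho)$ with probability tending to one. These two bounds contradict (5). $\square$

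#### A.4 Proof of Theorem 4.4

If the stakes exist, the wealth $\exp\sum_t\ell_Q(b_t)$ is a nonnegative martingale under any MDP with optimal $Q$-function $Q$. Ville's inequality then gives $\delta$-correctness.

Conversely, fix $Q$. Call a *$Q$-environment* any rule that assigns to each observed history and action a law of $(r,x')$ under which $e_Q$ has mean zero. Such laws exist because $m_Q^\pm>0$. There are countably many histories, so the second coordinate of the state can be used to number them. Every $Q$-environment is therefore realized by an MDP on $S$ with optimal $Q$-function $Q$.

For a history $h$, let $p(h)$ be the supremum, over $Q$-environments continuing from $h$, of the probability that the learner stops with an answer that is not correct for $Q$. At the initial history, $p\le\delta$.

Suppose the learner continues at $h$ with action $a$. Continuations after different outcomes can be chosen separately. Hence $p(h)\ge\sum_yq(y)\,p(h,a,y)$ for every law $q$ with $\sum_yq(y)e_Q(y)=0$. By linear programming duality, there is a real number $z$ with
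$$0\le p(h,a,y)\le p(h)+z\,e_Q(y)\quad\text{for all }y.$$

Both extreme values $m_Q^+$ and $-m_Q^-$ of $e_Q$ occur among the outcomes. If $p(h)>0$, it follows that $\lambda=z/p(h)$ lies in $[-1/m_Q^+,1/m_Q^-]$, and so corresponds to a stake. If $p(h)=0$, it follows that $z=0$, and we stake $0$. In both cases,
$$p(h,a,y)\le p(h)\,(1+\lambda e_Q(y)).$$
By induction, $p(h_t)\le\delta\exp\sum_{i<t}\ell_Q(b_i)$ along every history. At an incorrect stop, $p=1$. $\square$

#### A.5 Proof of Theorem 5.1

**Correctness.** Consider any MDP $\psi$ with $Q^\star_\psi\in\mathcal Q$, and let $Q^\circ\in\mathcal N$ represent the cell of $Q^\star_\psi$. Then $|\mathbb E_\psi[e_{Q^\circ}\mid s,a]|\le\kappa/H$ and $|\lambda_{Q^\circ}(b)|\le1/\kappa$. So every plan satisfies
$$\mathbb E_\psi\,e^{X(Q^\circ)}\le(1+1/H)^He^{-1}\le1. \tag{6}$$
Thus $e^{Z(Q^\circ)}$ is a nonnegative supermartingale during certification. An incorrect output $\pi$ has $Q^\circ\in\mathcal N_\pi$, and so requires $Z(Q^\circ)\ge L_k$. By Ville's inequality this has probability at most $2^{-k}\delta$ in attempt $k$. Summing over $k$ proves $\delta$-correctness.

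**Design.** We now work under $\phi$, within one attempt. Let $\xi=2G\sqrt{2\Lambda/J}$, so that $3\xi\le H\alpha$. Let $x_j=\mathbb E_{u_j}X$ be the conditional mean of $X_j$, and $\bar x=\frac1J\sum_jx_j$.

Tuple payoffs lie in $[-2G,2G]$. By Azuma's inequality and the choice of $\Lambda$, with probability at least $1-\beta$ the following hold for all families and all tuples:
$$\Big|\frac1J\sum_j\big(X_j(\mu_j)-x_j(\mu_j)\big)\Big|\le\xi,\qquad\Big|\frac1J\sum_jX_j(C)-\bar x(C)\Big|\le\xi. \tag{7}$$

For losses in an interval of length $c$, exponential weights has regret at most $\log|\mathcal C|/\eta+\eta Jc^2/8$ [4, Theorem 2.2]. With $c=4G$, this gives
$$\min_{C\in\mathcal C}\frac1J\sum_jX_j(C)\ge\frac1J\sum_jX_j(\mu_j)-\xi. \tag{8}$$

Consider the family of $\pi^\star$ in the general version, or the only family in the pair version. Each of its tuples contains a rival of $\pi^\star$, so each $\mu_j$ is relevant. With probability at least $1-\beta$, all $J$ calls return plans with $x_j(\mu_j)\ge H(1/T-\alpha)$. By (7) and (8), this family has score at least $H(1/T-\alpha)-2\xi$. The selected family scores at least as much. Applying (7) to it gives
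$$\bar x(C)\ge H(1/T-2\alpha)\quad\text{for all its tuples }C.$$

We deduce that some $\pi$ satisfies
$$\bar x(Q)\ge H(1/T-2\alpha)\quad\text{for all }Q\in\mathcal N_\pi. \tag{9}$$
In the general version, take the policy of the selected family. In the pair version, take $\pi=\pi^\star$, and let $Q^\circ$ represent the cell of $Q^\star_\phi$. An incorrect policy has $T_\pi(\omega)=\infty$ and $T^\star$ is finite, so $\pi^\star$ is the unique correct policy for $Q^\circ$. Hence $(Q^\circ,Q)$ belongs to the family for every $Q\in\mathcal N_{\pi^\star}$. Also $\bar x(Q^\circ)\le0$, by (6) and Jensen's inequality. This proves (9).

**Certification.** Put $\theta=\alpha T\le1/6$ and
$$n=\max\Big\{J,\ \Big\lceil\frac{TL_k}{H(1-3\theta)}\Big\rceil\Big\}.$$
This is within the allowed number of blocks, because $T/(1-3\theta)\le1/\alpha$. Given the design, the payoffs are i.i.d. with mean $\bar x$. By Hoeffding's inequality and (9), with probability at least $1-\beta$, after $n$ blocks every $Q\in\mathcal N_\pi$ has
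$$Z(Q)\ge n\bar x(Q)-G\sqrt{2n\Lambda}\ge nH(1/T-3\alpha)\ge L_k.$$

So the attempt fails with conditional probability at most $3\beta$. Since $T\ge T^\star\ge1/B$, we have $\beta\le\theta^2$ and $\beta/\alpha\le\theta T$. The expected number of blocks in the attempt is at most
$$FJ(N+1)+J+1+\frac{(1+6\theta)TL_k}{H}+\frac{3\beta L_k}{H\alpha}\ \le\ FJ(N+3)+\frac{(1+9\theta)TL_k}{H}. \tag{10}$$

**Total.** Attempt $k$ is reached with probability at most $q^{k-1}$, where $q=3\beta\le\theta/2$. We have
$$\sum_kq^{k-1}L_k\le\frac{L+1}{1-q},\qquad\frac{1+9\theta}{1-q}\le1+12\theta.$$
Each block has conditional expected length at most $H+D$. Summing (10) over attempts proves the bound on $\mathbb E_\phi[\tau]$.

For the last claim, let $\mu$ be relevant, and let $\nu$ be its normalized restriction to $\mathcal Q_{\pi^\star}$. Use the plan of Lemma A.3 with $h=H$, staking $0$ on members outside the support of $\nu$. Since $\mu(\mathcal Q_{\pi^\star})\ge1$ and the total mass is at most $2$,
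$$\sup_u\mathbb E_uX(\mu)\ge H/T^\star-(D+1)B-2\ge H/T^\star-H\alpha/2. \qquad\square$$

#### A.6 Proofs of Theorem 5.2 and Corollary 5.3

The correctness argument above allows the parameters to change between attempts. Theorem 4.2 gives the lower bound on the limit. So assume $T^\star<\infty$ and fix $T>T^\star$.

**Claim.** *For all large $H$ and every relevant $\mu$, some $u\in\mathcal U_H$ has $\mathbb E_uX(\mu)\ge H/T$.*

Choose $T'\in(T^\star,T)$. Then choose $h\ge2$ and $\rho>0$ such that
$$h/T^\star-(D+1)B-4h\rho\ge(h+D)/T'.$$
All stakes below satisfy $|b|\le1-1/h$, a range on which $\ell$ is bounded and Lipschitz. Choose a finite $\mathcal N'\subset\mathcal Q_{\pi^\star}$ such that replacing any rival by its nearest point in $\mathcal N'$ changes $\ell$ by at most $\rho$.

*Step 1: finitely many simple plans.* For $\nu\in\Delta(\mathcal N')$, take the plan of Lemma A.3 and round its stakes to a fine finite grid. Its rule at each step is now a measurable map from $S$ to a finite set. Such a map can be approximated by a $\mathcal P_m$-measurable map, in probability under the law of the state at that step. Couple the two plans until their first disagreement. For a fine grid and large $m$, the expected payoff falls by at most $h\rho$.

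The expected payoff of a plan is Lipschitz in $\nu$, uniformly over plans, and $\Delta(\mathcal N')$ is compact. So, at a further loss of $h\rho$, finitely many of these plans serve all $\nu$. In particular, a single $m$ suffices.

*Step 2: passing to the ensemble.* Let $H\ge\max(h,m)$ and let $\mu$ be relevant. Restrict $\mu$ to the rivals of $\pi^\star$, normalize it, and let $\nu$ be its image under the nearest-point map. Use the plan of Step 1 for this $\nu$. Each rival copies the stake of its nearest point, rounded toward zero to a multiple of $1/H$. Other members stake $0$.

For large $H$, independently of $\mu$, these two changes cost at most $2h\rho$ per unit of mass. Since $\mu(\mathcal Q_{\pi^\star})\ge1$, the $h$ steps earn at least $(h+D)/T'$ in expectation.

*Step 3: repeating.* After these $h$ steps, follow $\pi_0$ with zero stakes until $s_0$, and start again. This defines a plan in $\mathcal U_H$. Its cycles are i.i.d. with mean length at most $h+D$. By Wald's identity, the number of cycles started in the first $H$ steps has mean at least $H/(h+D)$, and these cycles earn at least $H/T'$ in expectation.

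Cutting the last cycle short and subtracting the constant in $X$ cost at most $2h(B+\log h)+2$. For large $H$ this is less than $H/T'-H/T$, which proves the claim.

**Conclusion.** By the claim, SOLVE achieves $T$ for all large $H$, and $\theta=T/H\to0$. Let $H_k$ be the block length in attempt $k$. Then $H_k\ge H_1$, and $H_1\to\infty$ as $\delta\to0$. For small $\delta$, (10) therefore applies to every attempt. Given that it is reached, attempt $k$ takes in expectation at most
$$(1+D/H_1)\big[k\sqrt L+(1+9T/H_1)\,TL_k\big]$$
steps, and it fails with probability at most $3/(BH_1)^2$. Summing over $k$ gives $\mathbb E_\phi[\tau]\le(1+o(1))TL$. Letting $T\downarrow T^\star$ proves Theorem 5.2. $\square$

For Corollary 5.3, number the histories by the second coordinate, so that $\bar\phi$ is an MDP on $S$. At states it cannot reach, give it any outcome law under which $e_{Q^\star_\phi}$ has mean zero. By the tower property, $Q^\star_{\bar\phi}=Q^\star_\phi$. On its reachable states, $\bar\phi$ is terminating with the same $D$.

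A feature-based learner's observations have the same law under $\phi$ and $\bar\phi$. So Theorem 4.2 applied to $\bar\phi$ gives the lower bound. Its proof uses only the rewards of $\phi$ together with $0$ and $1$, so it respects the finite reward set.

For the upper bound, a feature-based learner can compute the state of $\bar\phi$ and run the learner of Theorem 5.2 on it. This remains $\delta$-correct on every MDP, because (6) holds for arbitrary history-dependent actions and stakes. $\square$

#### A.7 Technical lemmas

**Proof of Lemma A.1.** We adapt the duality argument of [16]. Fix $(s,a)$, and write $e=e_Q$, $m^\pm=m_Q^\pm$ and $\lambda=\lambda_Q(b_Q^\star)$. Let $c=\mathbb E[1/(1+\lambda e)]$.

The function $t\mapsto\mathbb E\log(1+t\lambda e)$ is concave on $[0,1]$ and maximal at $1$. Its derivative on $(0,1)$ is therefore nonnegative, which means $\mathbb E[1/(1+t\lambda e)]\le1$. Fatou's lemma gives $c\le1$, the first assertion.

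Let $\tilde P=P/(1+\lambda e)$, a measure of mass $c$, and let $z=\int e\,d\tilde P$. Then $\lambda z=1-c$. If $|b_Q^\star|<1$, the first-order condition gives $z=0$. Otherwise $\lambda$ equals $1/m^-$ or $-1/m^+$. In every case,
$$-z\in(1-c)\,[-m^-,m^+].$$
Put $w=1-(1-\theta)c$, which is positive and at least $1-c$. Then
$$z'=-(1-\theta)z/w\in(1-\theta)\,[-m^-,m^+].$$

Choose states $s^+$ and $s^-$ at which $V_Q$ is within $\theta\kappa$ of its supremum and its infimum. The outcomes $(1,s^+)$ and $(0,s^-)$ have $e\ge(1-\theta)m^+$ and $e\le-(1-\theta)m^-$ respectively. So some mixture $P_0$ of the two has mean TD error $z'$.

The law $P_\psi=(1-\theta)\tilde P+wP_0$ has mass one and mean TD error zero, and it depends measurably on $(s,a)$. By Bellman's equation, $Q^\star_\psi=Q$. $\square$

**Proof of Lemma A.2.** We first show $W_n(f,s)\le W_n(f,s_0)+DB$. If $\phi$ is terminating, any policy collects at most $DB$ in expectation before reaching $s_0$. In the other case, one can travel from $s_0$ to $s$ and then act optimally, losing at most $DB$ in expectation.

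Any $\omega\in\Omega(\phi)$ defines a stationary controlled process. Hence
$$n\int f\,d\omega\le\sup_sW_n(f,s)\le W_n(f,s_0)+DB,$$
which is the first inequality.

Now run any policy for $n$ steps from $s_0$, and then follow $\pi_0$ until the state is $s_0$. This cycle has mean length at most $n+D$. It starts and ends at $s_0$, so its normalized expected occupation measure lies in $\Omega(\phi)$. Therefore $W_n(f,s_0)\le(n+D)g(f)\le ng(f)+DB$, and the second inequality follows. $\square$

**Proof of Lemma A.3.** By (2), $g(K_\nu)\ge1/T^\star$. Since $A$ is finite, dynamic programming gives a measurable deterministic Markov policy attaining $W_h(K_\nu,s_0)$. Use it with the stakes $(1-1/h)b_Q^\star$. By (3) and Lemma A.2, the expected payoff is at least
$$(1-1/h)(h/T^\star-DB)\ge h/T^\star-DB-1/T^\star.$$
Finally, $1/T^\star\le B$. $\square$
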